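\documentclass[10pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumerate,hyperref}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\Q}{\mathbf{Q}}
\newcommand{\q}{\mathbf{q}}
\newcommand{\I}{\mathcal{I}}
\newcommand{\err}{\mathcal{E}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cT}{\mathcal{T}}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{claim}{Claim}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}
\newtheorem{assumption}{Assumption}
\newtheorem{remark}{Remark}

\begin{document}
\title{A Note on How Much State-Space Collapse Is Needed\\
for the Optimal Heavy-Traffic Rate in Load Balancing}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Stein's method turns a state-space collapse estimate into a bound on the Wasserstein distance between the scaled total queue length and its exponential limit. We determine how far such bounds can be improved. The setting is discrete-time load balancing with memoryless policies, bounded i.i.d.\ arrivals whose law is smooth in the heavy-traffic parameter $\epsilon$, and bounded random service that takes each of the values $0$ and $1$ with positive probability. A bounded $p$th moment of the queue imbalance ($p\ge2$) is known to give the rate $\epsilon^{1-1/p}$, and a bounded small exponential moment gives $\epsilon\log(1/\epsilon)$. Both rates are sharp if the policy may depend on $\epsilon$. If it may not, the worst-case rates become $\epsilon^{1-1/p}(\log(1/\epsilon))^{1-p+o(1)}$ and $\epsilon$. For such policies, the amount of collapse that forces the optimal rate $\Theta(\epsilon)$ is \emph{half-exponential}. For a convex function $\phi$ with $\phi(\phi(x))=e^x$, a bounded $\phi^s$-moment of the imbalance suffices if $s>1$ and does not if $s<1$. In particular, bounded moments of all orders do not suffice. The lower bounds use two Bernoulli servers, and for policies that do not depend on $\epsilon$ they hold along a sequence of loads.
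\end{abstract}

\section{Introduction}
Kingman~\cite{kingman} showed that a single queue, scaled by its spare capacity $\epsilon$, has an approximately exponential steady state. The same holds for the total queue length of a load balancing system whose queues stay close to one another, a property called state-space collapse. In the drift method of Eryilmaz and Srikant~\cite{es}, collapse means that each moment of the queue imbalance is bounded uniformly in $\epsilon$. The second moment was later proposed as a performance measure in its own right, the degree of queue imbalance~\cite{dqi}.

Zhou and Shroff~\cite{zs} made the exponential limit quantitative with Stein's method. For bounded arrivals and service, they bound the Wasserstein error by $O(\epsilon)$ for a single server and by $O(\max(g(\epsilon),\epsilon))$ for load balancing. Here $g(\epsilon)$ is the expected product of the total queue length and the total unused service. They point out that this links the convergence rate to collapse and to the degree of queue imbalance. Boundary terms of this kind are also the main difficulty in continuous-time models~\cite{bs}.

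The usual tool for bounding $g$ is H\"older's inequality. With $p$ bounded moments of the imbalance it gives $g(\epsilon)=O(\epsilon^{1-1/p})$; the case $p=2$ is used in~\cite{es}. Hurtado-Lange, Varma and Maguluri~\cite{hvm} took $p=\log(1/\epsilon)$ and obtained logarithmic error bounds for mean queue lengths under Join-the-Shortest-Queue (JSQ) and MaxWeight. The same choice gives the Wasserstein rate $\epsilon\log(1/\epsilon)$ for MaxWeight in~\cite{zs}. As far as we know, these are the best rates that have been deduced from collapse alone. This leaves two questions. What is the true worst-case rate under a given amount of collapse? How much collapse forces the single-server rate $O(\epsilon)$?

The answers depend on a fact that H\"older's inequality ignores: a policy is normally the same at every load. We call such a policy \emph{fixed}. For a fixed policy, collapse at one load restricts what can happen at another. Under the assumptions of Section~\ref{sec:model} (memoryless policies, bounded inputs, a smooth arrival law and random service), we obtain the following worst-case rates. In the table, $D$ is the imbalance and $\phi$ is a convex function with $\phi(\phi(x))=e^x$.
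\begin{center}
\renewcommand{\arraystretch}{1.3}
\begin{tabular}{l|l|l}
bounded uniformly in $\epsilon$ & policy may depend on $\epsilon$ & fixed policy\\ \hline
$\E D^p$, $p\ge2$ & $\epsilon^{1-1/p}$ & $\epsilon^{1-1/p}(\log\frac1\epsilon)^{1-p+o(1)}$\\
$\E\phi(D)^s$, $0<s<1$ & $\epsilon\,\phi(\frac1s\log\frac1\epsilon)$ & slower than every $\epsilon(\log\frac1\epsilon)^k$\\
$\E\phi(D)^s$, $s>1$ & $\epsilon\,\phi(\frac1s\log\frac1\epsilon)$ & $\epsilon$\\
$\E e^{aD}$, $a>0$ small & $\epsilon\log\frac1\epsilon$ & $\epsilon$
\end{tabular}
\end{center}
The upper bounds hold for any number of heterogeneous servers. The lower bounds hold for two Bernoulli servers, and in the last column along a sequence of loads. For example, a bounded degree of queue imbalance guarantees a fixed policy the rate $\sqrt\epsilon/(\log\frac1\epsilon)^{1+o(1)}$, and no better.

The logarithmic corrections and the function $\phi$ have a common cause. A fixed policy can detect heavy traffic when the total queue length reaches order $1/\epsilon$. To misbehave later, when the queues are short, it must remember this for about $\epsilon^{-2}$ slots. A memoryless policy can store the information only in the imbalance, and random service erases it unless the imbalance is of order $\log(1/\epsilon)$. So the collapse estimate is charged twice, once for remembering and once for misbehaving. Our lower bound constructs such a policy, and our upper bound shows that no fixed policy is much worse.

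Section~\ref{sec:model} sets up the model. Section~\ref{sec:dep} treats policies that depend on the load and introduces a device that is used again in Section~\ref{sec:lower}. Sections~\ref{sec:lower} and~\ref{sec:upper} contain the main results, the lower and upper bounds for fixed policies. Section~\ref{sec:thr} combines them.

\section{General model and preliminaries}\label{sec:model}
There are $N\ge2$ queues. In slot $t$, a batch of $A(t)$ jobs arrives and server $n$ offers $S_n(t)$ units of service. These variables are bounded, nonnegative integers, mutually independent and i.i.d.\ over time. The service laws are fixed, and $\E A=\sum_n\E S_n-\epsilon$. A \emph{policy} sends the batch to one queue, drawn from a distribution that depends only on the current queue-length vector $\Q(t)$. The policy is \emph{fixed} if this rule does not depend on $\epsilon$. With $A_n(t)$ the number of jobs sent to queue $n$,
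\[
Q_n(t+1)=Q_n(t)+A_n(t)-S_n(t)+U_n(t),\qquad U_n(t)=(S_n(t)-A_n(t)-Q_n(t))^+ .
\]
The next two assumptions are in force throughout.

\begin{assumption}[Smooth arrival law]\label{as:arr}
The law of $A$ is $a_\epsilon(i)=a_0(i)\bigl(1+\epsilon u(i)+O(\epsilon^2)\bigr)$ for some function $u$, where $a_0$ has finite support and $a_0(0)>0$.
\end{assumption}
\begin{assumption}[Random service]\label{as:ser}
$\PP(S_n=0)>0$ and $\PP(S_n=1)>0$ for every $n$.
\end{assumption}

The \emph{Bernoulli system} is the case $N=2$, $A\sim\mathrm{Bernoulli}(\frac12-\epsilon)$ and $S_1,S_2\sim\mathrm{Bernoulli}(\frac14)$.

The empty state is accessible from every state, so there is at most one stationary distribution. Variables without a time index are in steady state, and a prime denotes the value one slot later. Let
\[
T=\sum_nQ_n,\qquad D=\max_nQ_n-\min_nQ_n,\qquad X=A-\sum_nS_n,\qquad U=\sum_nU_n ,
\]
and let the integer $B$ bound $|X|$ and $U$. The imbalance $D$ is within constant factors of $\|\Q_\perp\|$ in~\cite{es,dqi}. We have $T'=T+X+U$. If $U>0$, then some queue is empty in the next slot, so $T'\le ND'$.

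Let $\sigma_\epsilon^2=\mathrm{Var}(X)$, and let $Z$ be exponential with mean $\sigma_\epsilon^2/2$. We study
\[
\err(\epsilon)=d_W(\epsilon T,Z)=\int_0^\infty|\PP(\epsilon T>x)-\PP(Z>x)|\,dx
\qquad\text{and}\qquad g(\epsilon)=\E[T'U].
\]

\begin{definition}
A \emph{gauge} is a continuous function $\Phi$ on $[0,\infty)$ such that $\Phi(x)/x^2$ is positive and nondecreasing for $x>0$. It is \emph{subexponential} if $\Phi(x+1)/\Phi(x)\to1$ as $x\to\infty$. A policy has \emph{$\Phi$-collapse} if, for some $\epsilon_0>0$, it has a stationary distribution for all $\epsilon\in(0,\epsilon_0]$ and $M=\sup_{\epsilon\le\epsilon_0}\E\Phi(D)<\infty$.
\end{definition}

Only large $x$ matters, so a formula such as $e^{ax}$ stands for any gauge that eventually agrees with it. We always take $\epsilon$ small. The positive constants $c,C$ may change from line to line. They may depend on the system, $\Phi$, $M$ and $\epsilon_0$, but not otherwise on the policy. We write $\I(\cdot)$ for an indicator.

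For integers $y$ and $j$, put
\[
\chi_\epsilon(y)=\E(y+X)^+-y^++\epsilon\I(y>0),\qquad U^{(j)}=(T'-j)^+-(T'-U-j)^+ .
\]
Then $\chi_\epsilon(y)$ equals $\E(-y-X)^+$ for $y>0$ and $\E(y+X)^+$ for $y\le0$. Hence $\chi_\epsilon\ge0$, it vanishes for $|y|\ge B$, and
\begin{equation}\label{eq:chi}
\sum_y\chi_\epsilon(y)=\tfrac12\E[X^2+X]=\tfrac12\sigma_0^2+O(\epsilon).
\end{equation}
Also $0\le U^{(j)}\le U\I(T'>j)$, so $\sum_{j\ge0}\E U^{(j)}\le g(\epsilon)$.

\begin{lemma}\label{lem:basic}
Suppose that the policy has a stationary distribution with $\E D<\infty$. Then the following hold, with constants that do not depend on the policy.
\begin{enumerate}[(a)]
\item $\E U=\epsilon$, and $\E\chi_\epsilon(T-j)+\E U^{(j)}=\epsilon\PP(T>j)$ for every integer $j$.
\item $\epsilon\E T^r\le C_r(1+\E T^{r-1}+\E D^r)$ for $r=1,2,\dots$.
\item $|\err(\epsilon)-g(\epsilon)|\le C\epsilon$ and $\err(\epsilon)\ge c\epsilon$. Hence $\err(\epsilon)=\Theta(\max(g(\epsilon),\epsilon))$.
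\end{enumerate}
\end{lemma}
\begin{proof}See Appendix~\ref{app:basic}.\end{proof}

By (c), the bound in~\cite[Theorem 3]{zs} has the right order for every such policy, so it remains to determine the size of $g$. By (b), collapse in a gauge that grows faster than every polynomial makes all moments of $T$ finite. This is throughput optimality in the sense of~\cite{zs}.

\section{The rate for load-dependent policies}\label{sec:dep}
We begin with the familiar upper bound, written for a general gauge, and show that it is attained.

\begin{theorem}\label{thm:dep}
Every policy with $\Phi$-collapse satisfies $\err(\epsilon)=O(\epsilon\Phi^{-1}(1/\epsilon))$. Suppose that $\Phi$ is subexponential, or that $\Phi(x)=e^{ax}$ with $a>0$ small enough. Then in the Bernoulli system some policy, depending on $\epsilon$, has $\Phi$-collapse and $\err(\epsilon)=\Theta(\epsilon\Phi^{-1}(1/\epsilon))$.
\end{theorem}
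\begin{proof}
(\textbf{Step 1:} Upper bound) Since $\Phi(x)/x$ is nondecreasing,
\begin{equation}\label{eq:tail}
\E[D'U\I(D'>x)]\le BMx/\Phi(x)\qquad(x>0).
\end{equation}
Thus $g(\epsilon)\le N\epsilon x+NBMx/\Phi(x)$. Take $x=\Phi^{-1}(1/\epsilon)$ and use Lemma~\ref{lem:basic}(c).

(\textbf{Step 2:} A triangle) Let $4L=\Phi^{-1}(1/\epsilon)$. Route to queue 1 on $\cT=\{q_1+3q_2\le4L\}$, and use JSQ elsewhere. Lemma~\ref{lem:drift} below gives a stationary distribution. Put $Y=4L-Q_1-3Q_2$. On $\cT$,
\begin{equation}\label{eq:Y}
Y'-Y\ge S_1+3S_2-A-3U,\qquad\text{where }\E[S_1+3S_2-A]\ge\tfrac12 .
\end{equation}
Off $\cT$ the variable $Y^+$ is zero and cannot decrease. Its mean drift is zero, so $\PP(\cT)\le6\E U=6\epsilon$. Lemma~\ref{lem:drift} now gives $\E\Phi(D)\le C+C\epsilon\Phi(4L)\le C$.

(\textbf{Step 3:} Unused service) For large $L$ we have $\{T\le L+2\}\subset\cT$. Summing Lemma~\ref{lem:basic}(a) over $0\le j<L$ gives $g(\epsilon)\ge\epsilon L(1-6\epsilon)-C\epsilon$. Lemma~\ref{lem:basic}(c) completes the proof.
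\end{proof}

\begin{lemma}\label{lem:drift}
Consider the Bernoulli system and fix $\omega<\frac12$. Let $\Phi$ be subexponential, or $e^{ax}$ with $a$ small in terms of $\omega$. Let $R$ be a set of states on which $D$ is bounded. Suppose that outside $R$ the policy chooses a strictly longer queue with probability at most $\omega$. Then there is a stationary distribution, and
\[
\E\Phi(D)\le C+C\,\E[\Phi(D)\I(\Q\in R)]<\infty,
\]
where $C$ depends only on $\omega$ and $\Phi$.
\end{lemma}
\begin{proof}See Appendix~\ref{app:drift}.\end{proof}

\begin{remark}
Moment bounds of the form $C^rr!$, which are the form used in~\cite{hvm} and~\cite[Proposition 1]{zs}, amount to collapse in an exponential gauge. By Theorem~\ref{thm:dep}, an argument for load balancing that uses only such bounds, at one load at a time, cannot remove the logarithm.
\end{remark}

\section{A lower bound for fixed policies}\label{sec:lower}
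A fixed policy cannot simply contain triangles of unbounded size. A triangle of size $L$ is too costly unless $\epsilon$ is of order $1/\Phi(4L)$ or smaller. We therefore let the policy switch each triangle on only after it has seen evidence of sufficiently heavy traffic.

\begin{theorem}\label{thm:lower}
There is an absolute constant $C_0$ with the following property. Let $\Phi$ be a subexponential gauge, and set
\[
\rho_\Phi(\epsilon)=\epsilon\,\frac{\Phi^{-1}(\Lambda_\epsilon/\epsilon)}{\Lambda_\epsilon},\qquad \Lambda_\epsilon=\Phi\Bigl(C_0\log\frac1\epsilon\Bigr).
\]
For every positive function $\psi(\epsilon)=o(\rho_\Phi(\epsilon))$, the Bernoulli system has a fixed policy with $\Phi$-collapse and $\limsup_{\epsilon\downarrow0}\err(\epsilon)/\psi(\epsilon)=\infty$.
\end{theorem}
\begin{proof}
(\textbf{Step 1:} Three routing rules) Let $\Delta=Q_1-Q_2$. When $\Delta>0$,
\[
\Delta'=\Delta+\xi-U,\qquad \xi=\pm A-S_1+S_2,
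\]
with the plus sign if the batch goes to queue 1. The \emph{long} rule routes to queue 1, and the \emph{short} rule to queue 2. The \emph{weak} rule routes to queue 1 with probability $\omega<\frac12$.

Let $\kappa_\epsilon>0$ solve $\E e^{\kappa_\epsilon\xi}=1$ under the short rule. By symmetry, $\E e^{-\kappa_\epsilon\xi}=1$ under the long rule. Let $\nu_\epsilon>0$ solve $\E e^{\nu_\epsilon\xi}=1$ under the weak rule. Both roots are smooth in $\epsilon$ near $0$. Since $\nu_0\to0$ as $\omega\uparrow\frac12$, we can fix $\omega$ so that $\nu_0\le\kappa_0/3$. Set $C_0=3/\nu_0+3/\kappa_0$.

(\textbf{Step 2:} The policy) A \emph{stage} has an integer base $b$, a weight $\zeta\in(0,1)$ and an integer scale $K$ that is sufficiently large in terms of $b$ and $\zeta$. Define
\[
\Lambda=\Phi(C_0\log K),\quad\theta=\frac\zeta\Lambda,\quad L=\frac{\Phi^{-1}(K\Lambda)}4,\quad
w=b+\Bigl\lceil\frac{\log(K^2/\theta)}{\nu_0}\Bigr\rceil,\quad
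h=2+\Bigl\lceil\frac{\log(50K^2)}{\kappa_0}\Bigr\rceil .
\]
For large $x$ we have $cx^2\le\Phi(x)\le e^{o(x)}$. Therefore, as $K\to\infty$,
\[
\theta=K^{-o(1)},\qquad w+h\le C_0\log K,\qquad L/\log K\to\infty,\qquad L\le K^{1/2+o(1)} .
\]
The stage governs the states with $b\le\Delta<2K$, as follows.
\begin{itemize}
\item If $\Delta<w$ and $T\ge K$, use the weak rule.
\item On the strip $\cH=\{w\le\Delta<w+h\}$ and on the triangle $\cT=\{\Delta\ge w,\ q_1+3q_2\le4L\}$, use the long rule.
\item Otherwise use the short rule.
\end{itemize}
The event $\{\Delta\ge w\}$ acts as one bit of memory. The weak rule sets the bit at rate about $\theta K^{-2}$ while $T\ge K$. The strip holds it for about $K^2$ slots. While the bit is set, the triangle keeps $T$ above $L$.

The policy consists of stages $k=1,2,\dots$ with $b_1=3$, $b_{k+1}=2K_k$ and $\zeta_k=2^{-k}\zeta_0$. It uses JSQ when $\Delta<3$. Its $n$th \emph{truncation} keeps the first $n$ stages and uses JSQ when $\Delta\ge b_{n+1}$.

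(\textbf{Step 3:} Collapse at every load) By Lemmas~\ref{lem:drift} and~\ref{lem:basic}(b), each truncation has a stationary distribution, and
\begin{equation}\label{eq:mu}
\mu:=1+\epsilon^2\E T^2\le C(1+\E\Phi(D))<\infty .
\end{equation}
The following claim is proved in Appendix~\ref{app:occ}.

\begin{claim}\label{clm:occ}
There are absolute constants $\epsilon_0$ and $C$ such that, for all $\epsilon\le\epsilon_0$ and every stage of every truncation, $\PP(\cH)\le C\theta\mu$ and $\PP(\cT)\le C\theta\mu/K$.
\end{claim}

We have $\Phi(D)\le\Lambda$ on $\cH$ and $\Phi(D)\le K\Lambda$ on $\cT$. Lemma~\ref{lem:drift} therefore gives
\[
\E\Phi(D)\le C+C\mu\sum_k\zeta_k\le C+C\zeta_0(1+\E\Phi(D)).
\]
Fix $\zeta_0$ small. Then $\E\Phi(D)$ and $\mu$ are bounded uniformly in $n$, $\epsilon$ and the scales. For each $\epsilon$, the stationary laws of the truncations are thus tight. Each balance equation involves finitely many states, and on these the truncations eventually agree with the full policy. So any limit point is stationary for the full policy, and Fatou's lemma gives $\Phi$-collapse.

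(\textbf{Step 4:} Slow convergence) The following claim is proved in Appendix~\ref{app:waste}.

\begin{claim}\label{clm:waste}
Under the full policy, each stage satisfies $g(1/K)\ge c_b\,\theta L/K$, where $c_b>0$ depends only on $b$ and $\Phi$.
\end{claim}

By Lemma~\ref{lem:basic}(c), $\err(1/K_k)\ge c\,c_{b_k}\zeta_k\,\rho_\Phi(1/K_k)$. The factor $c_{b_k}\zeta_k$ is known before $K_k$ is chosen. Since $\psi=o(\rho_\Phi)$, we can choose the scales one after another so that $\err(1/K_k)\ge k\psi(1/K_k)$.
\end{proof}

\section{An upper bound for fixed policies}\label{sec:upper}
We return to the general model. The last term of the sum below has the same form as $\rho_\Phi(\epsilon)/\epsilon$.

\begin{theorem}\label{thm:upper}
Consider a fixed policy with $\Phi$-collapse, and let $\gamma\in(0,1)$. There are constants $c$ and $C$, which also depend on $\gamma$, such that
\[
\err(\epsilon)\le C\epsilon\Bigl(1+\sum_{1\le i\le\log_2(1/\epsilon)}\frac{\Phi^{-1}(2^i\Gamma_i)}{\Gamma_i}\Bigr),
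\qquad \Gamma_i=\min\{\Phi(ci),e^{ci}\}^{\gamma}.
\]
\end{theorem}

The proof follows the distribution of the state at which service is lost,
\[
\beta_\epsilon(\cA)=\E[U\I(\Q'\in\cA)]/\epsilon ,
\]
and shows that this probability measure changes very little when $\epsilon$ is halved. The main step is the following.

\begin{proposition}\label{prop:poly}
Consider a fixed policy with $\Phi$-collapse. There is $c_1>0$ for which the following holds with
\[
\theta(\delta)=\max\{1/\Phi(c_1\log(1/\delta)),\ \delta^{1/4}\}.
\]
For each integer $r\ge1$, each $\delta$ small enough in terms of $r$, and each set of states $\cA$, some polynomial $\Pi$ of degree less than $r$ satisfies
\[
|\beta_\epsilon(\cA)-\Pi(\epsilon)|\le C_r\,\theta(\delta)^{r/(r+1)}\qquad\text{for all }\epsilon\in[2^{-r}\delta,\delta].
\]
\end{proposition}
\begin{proof}
Constants may depend on $r$, but not on $\cA$. Write $\theta=\theta(\delta)$, $\eta=\theta^{1/(r+1)}$ and $m=\eta/\delta$. Then $\eta\to0$ as $\delta\to0$, and $m\ge\delta^{-7/8}$.

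(\textbf{Step 1:} Unused service over a finite horizon) Let $\tau$ be an independent geometric variable on $\{1,2,\dots\}$ with mean $m^2$. Define
\[
F(t)=U(t)\I\bigl(\Q(t+1)\in\cA,\ T(t+1)\le m\bigr),\qquad V=\sum_{t<\tau}F(t),\qquad H_\epsilon(\q)=\E^\epsilon_\q V,
\]
where $\E^\epsilon_\q$ refers to arrival law $a_\epsilon$ and initial state $\q$. We have
\[
\beta_\epsilon(T>m)\le B\PP(D>m/N)/\epsilon\le C/(\delta m^2)\le C\theta .
\]
By stationarity,
\begin{equation}\label{eq:H}
\E H_\epsilon(\Q)=m^2\epsilon\bigl(\beta_\epsilon(\cA)+O(\theta)\bigr).
\end{equation}

Let $\Sigma_t=\sum_{s<t}X(s)$ and $\Xi=\max_{t\le\tau}(-\Sigma_t)$. If $t<\tau$ is the last slot with $F(t)>0$, then
\[
V\le\sum_{s\le t}U(s)=T(t+1)-T(0)-\Sigma_{t+1}.
\]
Hence $V\le(m-T(0)+\Xi)^+$ in all cases. For a small constant $c$ and all $\epsilon\in[0,1/m]$, we have $\E e^{-cX/m}\le1+m^{-2}$. So $(1-m^{-2})^te^{-c\Sigma_t/m}$ is a supermartingale, and optional stopping gives $\PP(\Xi\ge y)\le2e^{-cy/m}$. Therefore
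\begin{equation}\label{eq:L2}
(\E^\epsilon_\q V^2)^{1/2}\le Cm\,e^{-cT(\q)/m}\qquad\text{for all $\q$ and all }\epsilon\in[0,1/m].
\end{equation}

(\textbf{Step 2:} Random service erases a small imbalance) Let $P$ be the transition operator and $f(\q)=\E^\epsilon_\q F(0)$. Then $H_\epsilon=f+(1-m^{-2})PH_\epsilon$, so $H_\epsilon-PH_\epsilon\le f$. In steady state,
\[
\E\bigl(H_\epsilon(\Q')-H_\epsilon(\Q)\bigr)^2=2\E\bigl[H_\epsilon(\Q)(H_\epsilon-PH_\epsilon)(\Q)\bigr]\le Cm\epsilon\le C .
\]
It follows that $\E|H_\epsilon(\Q(s))-H_\epsilon(\Q(0))|\le Cs$ for the stationary chain.

Let $\ell=\lceil c_1\log(1/\delta)\rceil$, which exceeds $B$ for small $\delta$. Let $\q^j$ be the state in which every queue has length $(\lfloor j/N\rfloor-2\ell)^+$. Suppose that $D(\q)\le\ell$ and $|T(\q)-j|\le B$. Then $0\le q_n-q^j_n\le4\ell$ for every $n$. By Assumptions~\ref{as:arr} and~\ref{as:ser}, a slot with no arrivals and any prescribed service vector in $\{0,1\}^N$ has probability at least some $\alpha>0$. Hence $P^{4\ell}(\q,\q^j)\ge\alpha^{4\ell}$, whatever the policy does. Choose $c_1$ so that $\alpha^{-4\ell}\le C\delta^{-1/8}$. Then
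\[
|H_\epsilon(\q)-H_\epsilon(\q^j)|\le C\delta^{-1/8}\,\E^\epsilon_\q|H_\epsilon(\Q(4\ell))-H_\epsilon(\q)| .
\]
We use this bound on $\{D\le\ell\}$, and $0\le H_\epsilon\le Cm$ elsewhere. Since $\PP(D>\ell)\le M\theta$ and $m\theta\ge\delta^{-5/8}$,
\[
\sum_{j\ge-B}\E\bigl[\chi_\epsilon(T-j)\,|H_\epsilon(\Q)-H_\epsilon(\q^j)|\bigr]\le C\ell\delta^{-1/8}+Cm\theta\le Cm\theta .
\]
Put $\lambda=2/\sigma_0^2$. By~\eqref{eq:chi},
\begin{equation}\label{eq:forget}
\E H_\epsilon(\Q)=\lambda\sum_{j\ge-B}H_\epsilon(\q^j)\,\E\chi_\epsilon(T-j)+O(m\theta).
\end{equation}

(\textbf{Step 3:} The law of the total) By Lemma~\ref{lem:basic}(a), the terms with $j<0$ contribute $O(m\epsilon)$. For the others, Lemma~\ref{lem:basic}, the relation $\sigma_\epsilon^2=\sigma_0^2+O(\epsilon)$ and Theorem~\ref{thm:dep} give
\[
\sum_{j\ge0}\bigl|\E\chi_\epsilon(T-j)-\epsilon e^{-\lambda\epsilon j}\bigr|
\le g(\epsilon)+\epsilon\sum_{j\ge0}\bigl|\PP(T>j)-e^{-\lambda\epsilon j}\bigr|
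\le g(\epsilon)+\err(\epsilon)+C\epsilon\le C\sqrt\delta .
\]
Insert this in~\eqref{eq:forget}, use~\eqref{eq:H} and divide by $m^2\epsilon$. We obtain
\begin{equation}\label{eq:rep}
\beta_\epsilon(\cA)=\frac\lambda{m^2}\sum_{j\ge0}e^{-\lambda\epsilon j}H_\epsilon(\q^j)+O(\theta/\eta).
\end{equation}
The sum no longer involves the stationary distribution.

(\textbf{Step 4:} Changing the load) The policy is fixed, so the likelihood ratio between two loads involves only the arrivals. For complex $z$, let
\[
\widetilde H_z(\q)=\E^0_\q\Bigl[V\prod_{t<\tau}\bigl(1+zu(A(t))\bigr)\Bigr].
\]
We use the bound $\E(1+y)^\tau\le1+Cym^2$, valid for $0\le y\le1/(4m^2)$. Under $a_0$ the variable $u(A)$ has mean zero, so $\E^0|1+zu(A)|^2\le1+C|z|^2$. The product therefore has bounded second moment when $|z|\le c/m$. By Cauchy--Schwarz and~\eqref{eq:L2}, on this disc $|\widetilde H_z(\q)|\le Cme^{-cT(\q)/m}$. Moreover, $\widetilde H_z(\q)$ is a uniform limit there of polynomials in $z$, obtained by restricting to $\{\tau\le t\}$. Since $T(\q^j)\ge j-Cm$, the function
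\[
G(z)=\frac\lambda{m^2}\sum_{j\ge0}e^{-\lambda zj}\widetilde H_z(\q^j)
\]
is analytic and bounded by $C$ on a smaller disc $|z|<c/m$.

The law $a_0(1+\epsilon u)$ has density $1+O(\epsilon^2)$ with respect to $a_\epsilon$. Over $\tau$ slots, the corresponding likelihood ratio has variance at most $\E(1+C\epsilon^4)^\tau-1\le C\delta^2$. Hence
\[
|H_\epsilon(\q)-\widetilde H_\epsilon(\q)|\le C\delta m\,e^{-cT(\q)/m},
\]
and~\eqref{eq:rep} becomes $\beta_\epsilon(\cA)=G(\epsilon)+O(\theta/\eta)$. By Cauchy's estimates, $G$ differs on $[0,\delta]$ from its Taylor polynomial of degree $r-1$ by $O((m\delta)^r)=O(\eta^r)$. Finally, $\eta^r=\theta/\eta=\theta^{r/(r+1)}$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:upper}]
(\textbf{Step 1:} Extrapolation) Fix $r$ with $r/(r+1)\ge\gamma$. Fix $\epsilon_1\le\frac12$ so that Proposition~\ref{prop:poly} applies and $\theta(\delta)\le1$ for all $\delta\le\epsilon_1$. Write $\epsilon=\delta_n$, where $\delta_i=2^{-i}\delta_0$ and $\delta_0\in(\epsilon_1/2,\epsilon_1]$. For a set $\cA$, let $y_i=\beta_{\delta_i}(\cA)$ and $e_i=\theta(\delta_i)^\gamma$. The sequence $e_i$ is nonincreasing and at least $c2^{-i/4}$.

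Let $\mathsf S$ be the shift, $(\mathsf Sy)_i=y_{i+1}$. The operator $\prod_{s=0}^{r-1}(\mathsf S-2^{-s})$ annihilates $(\Pi(\delta_i))_i$ for every polynomial $\Pi$ of degree less than $r$. Its value at $i$ involves only the indices $i,\dots,i+r$. So Proposition~\ref{prop:poly} gives
\[
\Bigl|\Bigl(\prod_{s=0}^{r-1}(\mathsf S-2^{-s})\,y\Bigr)_i\Bigr|\le Ce_i .
\]
Suppose that $|v_i|\le C$ and $|v_{i+1}-2^{-s}v_i|\le Ce_i$ for all $i$, where $s\ge1$. Iterating from the index $\lfloor i/2\rfloor$ gives $|v_i|\le C2^{-i/2}+Ce_{\lfloor i/2\rfloor}\le Ce_{\lfloor i/2\rfloor}$. The new bounding sequence has the same two properties as $e_i$, so we can remove the factors $s=r-1,\dots,1$ in turn. This leaves
\begin{equation}\label{eq:tv}
\sup_\cA|\beta_{\delta_{i+1}}(\cA)-\beta_{\delta_i}(\cA)|\le Ce_{\lfloor i/2^{r-1}\rfloor}\le C/\Gamma_i\qquad(i\ge1),
\end{equation}
provided that the constant $c$ in $\Gamma_i$ is small enough.

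(\textbf{Step 2:} Summing over loads) Let $\overline D_i=\int D\,d\beta_{\delta_i}$. Apply~\eqref{eq:tv} to $\min(D,x)$ and~\eqref{eq:tail} to the remainder. For every $x>0$,
\[
\overline D_{i+1}-\overline D_i\le Cx/\Gamma_i+C2^ix/\Phi(x).
\]
Take $x=\Phi^{-1}(2^i\Gamma_i)$ and sum over $1\le i<n$. We have $\overline D_1\le C$ by~\eqref{eq:tail}, and $g(\epsilon)\le N\epsilon\overline D_n$. Lemma~\ref{lem:basic}(c) completes the proof.
\end{proof}

\begin{remark}
Step 2 of Proposition~\ref{prop:poly} uses a small Dirichlet form to replace the state by a function of a slowly varying quantity. This is the idea behind the one-block estimate for hydrodynamic limits~\cite{gpv}. Step 4 is the likelihood-ratio method of sensitivity analysis, and the shift operator performs Richardson extrapolation.
\end{remark}

\section{Sharp rates and the half-exponential threshold}\label{sec:thr}
We first consider the two notions of collapse used in~\cite{dqi} and~\cite{es}.

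\begin{corollary}\label{cor:mom}
\begin{enumerate}[(a)]
\item Let $p\ge2$. A fixed policy with $x^p$-collapse has $\err(\epsilon)=O(\epsilon^{1-1/p}(\log\frac1\epsilon)^{-v})$ for every $v<p-1$. In the Bernoulli system, some such policy violates this bound for every $v>p-1$.
\item If a fixed policy has $x^p$-collapse for every $p\ge2$, then $\err(\epsilon)=\epsilon^{1-o(1)}$. For every positive function $\psi(\epsilon)=\epsilon^{1-o(1)}$, some such policy in the Bernoulli system has $\err(\epsilon)\ne O(\psi(\epsilon))$.
\end{enumerate}
\end{corollary}
\begin{proof}
(a) The $i$th term in Theorem~\ref{thm:upper} has order $2^{i/p}i^{-\gamma(p-1)}$, so the sum has the order of its last term. In Theorem~\ref{thm:lower}, $\rho_\Phi(\epsilon)$ has order $\epsilon^{1-1/p}(\log\frac1\epsilon)^{1-p}$. Take $\psi=\rho_\Phi/\log\log\frac1\epsilon$.

(b) The first statement follows from Theorem~\ref{thm:dep} and Lemma~\ref{lem:basic}(c). For the second, let $\Phi(x)=x^{p(x)}$, where $p(\cdot)\ge2$ is smooth and increases to infinity. We can make it increase so slowly that, as $x\to\infty$,
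\[
p'(x)\log x\to0,\qquad p(x)^2\log\log x=o(\log x),\qquad x\psi(1/x)\le x^{1/(3p(x))}.
\]
Then $\Phi$ is a subexponential gauge that grows faster than every polynomial. For large $K$,
\[
K\rho_\Phi(1/K)\ge K^{1/p(K)}(C_0\log K)^{-p(K)}\ge K^{1/(2p(K))}.
\]
Hence $\psi=o(\rho_\Phi)$, and Theorem~\ref{thm:lower} applies.
\end{proof}

Solutions of $\phi(\phi(x))=e^x$ are called half-exponential; see Kneser~\cite{kneser}. We use the standard piecewise solution
\[
\phi(x)=x+\tfrac12\ \text{ on }[0,\tfrac12],\qquad \phi(x)=e^{x-1/2}\ \text{ on }[\tfrac12,1],\qquad \phi(x)=e^{\phi(\log x)}\ \text{ for }x>1 .
\]

\begin{corollary}\label{cor:half}
If $s>1$, every fixed policy with $\phi^s$-collapse has $\err(\epsilon)=\Theta(\epsilon)$. The same conclusion holds under $\exp(ax^v)$-collapse for any $a,v>0$. If $0<s<1$, the Bernoulli system has a fixed policy with $\phi^s$-collapse such that $\err(\epsilon)\ne O(\epsilon(\log\frac1\epsilon)^k)$ for every $k$.
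\end{corollary}
\begin{proof}
The relation $\phi'(x)=\phi'(\log x)e^{\phi(\log x)-\log x}$ shows by induction that $\phi'$ is nondecreasing and at least $1$. It is unbounded because $\phi\circ\phi=\exp$. For $x>1$ we have $\log\phi(x)=\phi(\log x)=\phi^{-1}(x)$, and the derivative of this function tends to zero. Thus $\phi(x+1)/\phi(x)\to1$, and consequently
\[
\log\phi(x)/\log x\to\infty,\qquad\log\phi(x)=x^{o(1)},\qquad\phi(cx)=\phi(x)^{1+o(1)}\ \text{ for each }c>0 .
\]
Since $s\phi(y)-2y$ is eventually increasing, $\Phi=\phi^s$ is a subexponential gauge for every $s>0$.

Let $s>1$, and choose $\gamma<1$ with $s\gamma>1$. Then $\Gamma_i=\phi(i)^{s\gamma+o(1)}$. For large $i$ we have $\Phi^{-1}(2^i\Gamma_i)\le\phi^{-1}(e^i)=\phi(i)$. So the series in Theorem~\ref{thm:upper} converges, and Lemma~\ref{lem:basic}(c) supplies the matching lower bound. The gauge $\exp(ax^v)$ eventually exceeds $\phi^2$.

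Let $s<1$ and $y=\log(1/\epsilon)$. Then $\Lambda_\epsilon=\phi(y)^{s+o(1)}$ and $\Phi^{-1}(\Lambda_\epsilon/\epsilon)\ge\phi^{-1}(e^y)=\phi(y)$. Apply Theorem~\ref{thm:lower} with $\psi(\epsilon)=\epsilon\,\phi(y)^{(1-s)/2}$.
\end{proof}

\section{Conclusion}
For memoryless load balancing with random service, H\"older's inequality gives the right rate when the policy may depend on the load, in each case that we have considered. For a fixed policy it can be improved by comparing different loads. Under a polynomial moment bound the gain is only a power of $\log(1/\epsilon)$. Beyond the half-exponential threshold it is large enough to give the single-server rate. We have not decided the critical case $s=1$, and Theorem~\ref{thm:upper} does not cover dispatchers with memory, deterministic servers or the scheduling problem.

\section*{Appendix}
\appendix

\section{Proof of Lemma~\ref{lem:basic}}\label{app:basic}
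\begin{proof}
If two random variables have the same law and their difference is integrable, then the difference has mean zero. This follows by truncating both variables and using dominated convergence. Applying it to $T$ and to $(T-j)^+$ gives (a), which is a discrete form of Tanaka's formula.

For (b), multiply (a) by $(j+1)^{r-1}$ and sum over $j\ge0$. All terms are nonnegative, and we get
\[
\epsilon\E T^r/r\le C\E(T+B+1)^{r-1}+\E[(T')^rU].
\]
The last term is at most $BN^r\E D^r$.

For (c), part (b) gives $\E T<\infty$, so $(T')^2-T^2$ is integrable. From $(T'-U)^2=(T+X)^2$ and $\E U^2\le B\epsilon$,
\[
\epsilon\E T=\tfrac12\E X^2+g(\epsilon)-\tfrac12\E U^2=\E Z+g(\epsilon)+O(\epsilon).
\]
Hence $\err(\epsilon)\ge g(\epsilon)-C\epsilon$. Let $W$ be the stationary single-server queue with $W'=(W+X)^+$. For bounded arrivals and service with $\sigma_0^2>0$, Theorem~1 of~\cite{zs} states that $d_W(\epsilon W,Z)\le C\epsilon$. Driving both systems with the same inputs shows that $T$ is stochastically larger than $W$. Therefore $d_W(\epsilon T,\epsilon W)=\epsilon\E T-\epsilon\E W\le g(\epsilon)+C\epsilon$, which gives the upper bound. Finally, the distance to $\epsilon\mathbb Z$ is a $1$-Lipschitz function. It vanishes at $\epsilon T$, and its mean at $Z$ is asymptotic to $\epsilon/4$.
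\end{proof}

\section{Proof of Lemma~\ref{lem:drift}}\label{app:drift}
\begin{proof}
We always have $|D'-D|\le2$. Suppose that $D\ge2$. Then $D'\le D+\xi$, where $\xi\in[-2,2]$ is the change in the longer queue minus the change in the shorter one, ignoring unused service. Outside $R$, the conditional mean of $\xi$ is at most $-(1-2\omega)\E A\le-c$.

The conditional drift of $D^2$ is thus at most $-cD+C_R$, where $C_R$ depends on $R$. The conditional drift of $T^2$ is at most $-2\epsilon T+CD+C$, because $T'U\le CD'$. So $T^2$ plus a large multiple of $D^2$ satisfies Foster's criterion, and a stationary distribution exists.

Let $\Psi(x)=\int_0^x\Phi$. For subexponential $\Phi$,
\[
\Psi(D+\xi)-\Psi(D)=\Phi(D)(\xi+o(1))\qquad\text{as }D\to\infty .
\]
For $\Phi(x)=e^{ax}$, the same holds for large $D$ with $O(a)$ in place of $o(1)$. In both cases, the conditional drift of $\Psi(D)$ is at most $-c\Phi(D)+C+C\Phi(D)\I(\Q\in R)$. If a nonnegative function has drift at most $-f_1+f_2$ with $f_1,f_2\ge0$, then $\E f_1\le\E f_2$ in steady state~\cite[Theorem 14.3.7]{mt}. This gives the result.
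\end{proof}

\section{Proof of Claim~\ref{clm:occ}}\label{app:occ}
We use two classical Cram\'er--Lundberg estimates. Consider a random walk started at $0$, with integer steps $\xi\in[-2,2]$ of negative mean and $\E e^{\kappa\xi}=1$, where $\kappa>0$. Optional stopping gives the following for integers $y\ge1$.
\begin{itemize}
\item[(R1)] The walk ever reaches $[y,\infty)$ with probability at most $e^{-\kappa y}$. In particular, it never exceeds $0$ with probability at least $c$.
\item[(R2)] It reaches $[y,\infty)$ before returning to $(-\infty,0]$ with probability at least $ce^{-\kappa y}$.
\end{itemize}
These apply to the steps of the short and weak rules and to the negated steps of the long rule, uniformly in small $\epsilon$. We also use $|\Delta'-\Delta|\le2$ and $-2\le T'-T\le1$.

\begin{proof}
Let $J=\PP(\Delta\ge w>\Delta')$. By stationarity, also $J=\PP(\Delta<w\le\Delta')$.

(\textbf{Step 1:} The crossing rate) Passages from $\{\Delta<b\}$ to $\{\Delta\ge w\}$ alternate with passages back, so both have the same stationary rate $\varrho$. While $\Delta\in[b,w)$, its steps are dominated by those of the weak walk. By (R1), each downcrossing of $w$ leads to $\{\Delta<b\}$, without a return to $\{\Delta\ge w\}$, with probability at least $c$. Thus $J\le C\varrho$.

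An upward passage starts with a step to $\Delta\in\{b,b+1\}$. From there it succeeds with probability at most $Ce^{-\nu_\epsilon(w-b)}$, by (R1). If $T<K/2$ at that moment, the weak rule is not used in the next $K/2$ slots. By Hoeffding's inequality, $\Delta$ stays in $[b,w)$ for that long with probability at most $Ce^{-cK}$. Hence
\[
J\le C\bigl[e^{-\nu_\epsilon(w-b)}\PP(T\ge K/2)+e^{-\kappa_\epsilon(w-b)}+e^{-cK}\bigr].
\]
For $\epsilon\le\epsilon_0$ we have $\nu_\epsilon\ge\nu_0-C\epsilon$ and $\kappa_\epsilon\ge2\nu_0$. Since $w\le C_0\log K$, Markov's inequality gives
\begin{equation}\label{eq:J}
J\le C\theta K^{-2+C\epsilon}\bigl[\PP(T\ge K/2)+K^{-2}\bigr]\le\frac{C\theta\mu K^{-2+C\epsilon}}{(1+\epsilon K)^2}.
\end{equation}

(\textbf{Step 2:} The strip) Let $0\le i<h$. Unused service only lowers $\Delta$. So by (R2), from $\Delta=w+i$ the process enters $\{\Delta<w\}$ before returning to $\{\Delta\ge w+i\}$ with probability at least $ce^{-\kappa_\epsilon i}$. Between two such starting times there is a downcrossing of $w$. Hence $\PP(\Delta=w+i)\le Ce^{\kappa_\epsilon i}J$, and $\PP(\cH)\le CK^{2+C\epsilon}J$. When $C\epsilon\le1$, Bernoulli's inequality gives $K^{C\epsilon}\le1+C\epsilon K$. With~\eqref{eq:J} and $\epsilon_0$ small, we obtain
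\begin{equation}\label{eq:HJ}
\PP(\cH)\le\frac{C\theta\mu}{1+\epsilon K},\qquad J\le\frac{C\theta\mu}{K^2}.
\end{equation}

(\textbf{Step 3:} The triangle) We set the mean drift of three bounded functions to zero.

The first is $Y^+\I(\Delta\ge w)$, where $Y=4L-Q_1-3Q_2$. It vanishes off $\cT$, and a downcrossing of $w$ costs at most $4L$. By~\eqref{eq:Y},
\[
\tfrac12\PP(\cT)\le3\E[U\I(\Q\in\cT)]+4LJ .
\]

The second is $((K-T)^+)^2\I(\Delta\ge w)$. Adding $X$ to $T$ raises the square by at most $2K\epsilon+4$ in conditional mean, and only if $T\le K+2$. Adding $U$ never raises it, and on $\cT$ lowers it by at least $KU$, because $T'\le K/2$ there. An upcrossing of $w$ adds at most $K^2$. Since $\Delta\le T$,
\[
K\,\E[U\I(\Q\in\cT)]\le(2K\epsilon+4)\PP(w\le\Delta\le w+K)+K^2J .
\]

The third is $\min\{(\Delta-w)^+,K\}$. Its increments are at most $2$. Its conditional drift is at most $-\frac14$ on $\{w+h\le\Delta\le w+K\}\setminus\cT$, where the short rule is used. It cannot increase when $\Delta>w+K$, and when $\Delta<w$ it increases only at an upcrossing. Therefore
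\[
\PP(w\le\Delta\le w+K)\le C\bigl(\PP(\cH)+\PP(\cT)+J\bigr).
\]

Together these give $\PP(\cT)\le C(\epsilon+1/K)(\PP(\cH)+\PP(\cT))+CKJ$. For $\epsilon_0$ small and $K$ large, the term $\PP(\cT)$ on the right can be absorbed. Then~\eqref{eq:HJ} gives $\PP(\cT)\le C\theta\mu/K$.
\end{proof}

\section{Proof of Claim~\ref{clm:waste}}\label{app:waste}
\begin{proof}
Let $\epsilon=1/K$.

(\textbf{Step 1:} Setting the bit) The policy has $\Phi$-collapse, with a bound that does not depend on the scales. So Theorem~\ref{thm:dep} gives $\err(\epsilon)\le C\sqrt\epsilon$. Together with Markov's inequality, this shows that $\PP(\frac94K\le T\le\frac{11}4K,\ D\le C)\ge c$. From any such state, $b+C$ slots with no arrivals and prescribed services lead to
\[
\mathcal B=\{\Delta=b,\ 2K\le T\le3K\}.
\]
Hence $\PP(\mathcal B)\ge c_b$.

Start in $\mathcal B$. For the next $K/2$ slots we have $K\le T\le4K$. Thus, until it leaves $[b,w+h)$, the process $\Delta$ moves exactly as the weak walk on $[b,w)$ and as the long walk on $[w,w+h)$. Apply (R2) to the first part of the ascent and (R1) to the second. By Hoeffding's inequality, either part lasts more than $K/4$ slots with probability at most $Ce^{-cK}$. So with probability at least
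\[
ce^{-\nu_\epsilon(w-b)}-Ce^{-cK}\ge c\theta K^{-2},
\]
the process reaches a state with $\Delta\ge w+h$ and $K\le T\le4K$ before returning to $\{\Delta\le b\}$.

(\textbf{Step 2:} Holding the bit) Restart the clock at that moment, and let $n=10K^2$. Consider the following events, which concern only the inputs in the next $n$ slots.
\begin{itemize}
\item[(E1)] $\sum_{t<n}X(t)\le-5K$.
\item[(E2)] Over every interval, the sum of $A-S_1+S_2$ exceeds $-(h-2)$.
\item[(E3)] Over every interval of length $\ell\ge L/10$, the sum of $X$ is at least $-\ell/100$ and the sum of $A-S_1$ is at least $\ell/5$.
\end{itemize}
Since $\mathrm{Var}(X)\le\frac58$, Chebyshev's inequality shows that (E1) fails with probability at most $\frac14$. By (R1), (E2) fails with probability at most $ne^{-\kappa_\epsilon(h-2)}\le\frac14$. By Hoeffding's inequality, (E3) fails with probability at most $2n^2e^{-cL}=o(1)$. So all three hold with probability at least $\frac13$.

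We show that on these events $\Delta(t)\ge w$ and $T(t)\ge L$ for all $t\le n$. Suppose not, and let $t$ be the first time at which one of the two fails.

If $\Delta(t)<w$, let $s-1$ be the last earlier time with $\Delta\ge w+h$. During $[s,t)$ the state is in $\cH$, and both queues are nonempty because $T\ge L>w+h$. The sum of $A-S_1+S_2$ over this interval is then $\Delta(t)-\Delta(s)\le-(h-1)$. This contradicts (E2).

If $T(t)<L$, let $s-1$ be the last earlier time with $T>4L/3$. During $[s,t)$ the state is in $\cT$, so every arrival joins queue 1. The sum of $X$ over this interval is at most $T(t)-T(s)\le-L/4$. Its length $\ell$ is therefore at least $L/8$, and then (E3) forces $\ell\ge25L$. By (E3) again, $Q_1(t)\ge\ell/5\ge5L$. This contradicts $T(t)<L$.

(\textbf{Step 3:} Counting) On these events, the unused service in the $n$ slots is $T(n)-T(0)-\sum_{t<n}X(t)\ge K$, and all of it occurs with $T(t+1)\ge L$. Let $\pi$ be the stationary law, and let $\tau_b\ge1$ be the return time to $\{\Delta\le b\}$. Kac's cycle formula gives
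\[
g(\epsilon)\ge\sum_{\q\in\mathcal B}\pi(\q)\,\E_\q\sum_{t<\tau_b}T(t+1)U(t)\ge c_b\cdot c\theta K^{-2}\cdot\tfrac13\cdot KL ,
\]
which proves the claim.
\end{proof}
\end{document}
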